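\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\diag}{\operatorname{diag}}
\title{How much of the stratum must be recorded?\\ An exact threshold for the stratified Cox model\\ with discrete covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Inference in the stratified proportional intensity model with missing strata usually relies on subjects whose stratum is known exactly. We determine how far this requirement can be relaxed. The covariates take finitely many values, and each stratum is seen through one of finitely many partitions, chosen independently of stratum and outcome given the covariates. The stratum probabilities follow a saturated logistic model or, when there are no surrogates, any logistic model. We attach an integer $\kappa$ to each such design. If $\kappa>0$, the regression parameter has a regular, asymptotically normal estimator on an open dense set of parameter values, even if no stratum is ever known. If $\kappa\le0$, there is a nonempty open set on which no regular root-$n$ estimator exists. In the saturated model the parameter is not even identifiable there, and no number of incomplete records improves the rate given by complete ones. For a binary exposure without surrogates and $d$ binary stratification factors, of which a random set of $s$ is recorded, the threshold is $s\ge d/2$.
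\end{abstract}

\section{Introduction}

This paper asks how little can be recorded about the stratum before the regression parameter of a stratified survival model ceases to be estimable.

In the stratified version of the model of Cox (1972), a subject of stratum $k\in\{1,\dots,K\}$ with covariate $X\in\R^p$ fails with intensity
\begin{equation}\label{model}
\lambda_k(t)\exp(\beta'X).
\end{equation}
The baselines $\lambda_1,\dots,\lambda_K$ are unknown and unrelated to each other. When all strata are observed, partial likelihood estimates $\beta$ at the root-$n$ rate (Andersen et al., 1993).

Strata are often defined by crossing several costly factors, such as a histological stage, a genotype and a serum marker. A study may measure only some of them on each subject, as in split questionnaire designs (Raghunathan and Grizzle, 1995). It can then happen that nobody's stratum is known. The data give no direct view of the joint distribution of the factors or of their interactions, although both may confound the effect of $X$.

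Earlier work on missing strata treats the stratum as either known or wholly unknown. Dupuy and Leconte (2009) showed that regression calibration is asymptotically biased. Detais and Dupuy (2008) proposed a nonparametric maximum likelihood estimator, and stated its consistency and asymptotic normality. Their conditions (d) and (e) require a positive fraction of complete cases in every stratum. The information bounds of Nan, Emond and Wellner (2004) for Cox models with missing data also assume complete cases.

Results that dispense with complete cases use other structure. The mixed proportional hazards model has proportional baselines and heterogeneity independent of $X$ (Elbers and Ridder, 1982). The latent class results of Allman, Matias and Rhodes (2009), and the proxy method of Miao, Geng and Tchetgen Tchetgen (2018), use several conditionally independent measurements on each subject. Model (\ref{model}) supplies none of these.

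For covariates with finitely many values, and under the assumptions of Section \ref{data}, we replace the complete-case requirement by a count that depends only on the design. The count is positive if and only if $\beta$ has a regular root-$n$ estimator at each point of a dense set of parameter values. To our knowledge, no such criterion was known for model (\ref{model}).

Take for example a binary exposure, no surrogates, unrestricted stratum probabilities, and two factors that are never measured on the same subject. If the strata form a $3\times3$ table, the hazard ratio is root-$n$ estimable outside a nowhere dense set. If they form a $4\times4$ table, it is unidentifiable outside a nowhere dense set.

The count is the one in the base packing theorem of Edmonds (1965). Its connection with the generic rank of a matrix is familiar in rigidity theory (Whiteley, 1988). Our reduction to finitely many time points follows an idea of Sontag (2002). The main new step is a rigidity property of model (\ref{model}): when the count is positive, the observable survival probabilities lie on a surface, and generically any open piece of that surface determines $\beta$.

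Section \ref{data} gives the data structure and defines the count. Section \ref{est} constructs the estimator. Section \ref{asy} states its asymptotic properties and the lower bounds, and Section \ref{disc} discusses their scope. All proofs are in the Appendix. They use no result of Detais and Dupuy (2008).

\section{Data structure and model assumptions}\label{data}

Let $S\in\mathcal K=\{1,\dots,K\}$, $K\ge2$, be the stratum, $T^0$ the failure time and $C>0$ the censoring time. The study ends at $\tau<\infty$. Put $T=\min(T^0,C,\tau)$ and $\Delta=1\{T^0\le\min(C,\tau)\}$. As in Detais and Dupuy (2008), a vector $W$ predicts the stratum through
\[
\PP(S=k\mid X,W)=\frac{\exp(\gamma_k'W)}{\sum_{l=1}^K\exp(\gamma_l'W)},\qquad \gamma_K=0.
\]
We write $\gamma=(\gamma_1,\dots,\gamma_{K-1})\in\R^q$ and allow an intercept in $W$. Given $(X,W)$ and $S=k$, the intensity of $T^0$ is (\ref{model}), and $\Lambda_k(t)=\int_0^t\lambda_k$.

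A \emph{pattern} is a partition of $\mathcal K$, and its elements are called \emph{blocks}. A finite family $\mathcal R$ of patterns is given. Each subject receives a pattern $R\in\mathcal R$, and we record only the block $Z$ of $R$ that contains $S$. The data are $n$ independent copies of
\[
\mathcal O=(T,\Delta,X,W,R,Z).
\]
The following conditions hold throughout.
\begin{description}
\item[(a)] The pair $(X,W)$ takes $J$ values $(x_j,w_j)$, each with positive probability. The covariance matrix of $X$ is positive definite. We write $U=j$ when $(X,W)=(x_j,w_j)$, and call $j$ a \emph{class}.
\item[(b)] The parameter is $\theta=(\beta,\gamma,\lambda)$, where $\beta\in\R^p$, $\gamma\in\R^q$, and each $\lambda_k$ is continuous and positive on $[0,\tau]$. The parameter set $\Theta$ carries the norm $\|\beta\|+\|\gamma\|+\|\lambda\|_\infty$.
\item[(c)] Given $U$, the variables $(S,T^0)$, $C$ and $R$ are independent. The law of $(U,C,R)$ does not depend on $\theta$. For all $j$ and all $r\in\mathcal R$, we have $\PP(C\ge\tau\mid U=j)>0$ and $\PP(R=r\mid U=j)>0$.
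\item[(d)] One of the following holds.

(d1) The $w_j$ are the $J$ coordinate vectors of $\R^J$, so that the logistic model is saturated.

(d2) The $x_j$ are distinct, so that $W$ is a function of $X$.
\end{description}

\noindent\textsc{Remark 1.} Let $\pi_{jk}=\PP(S=k\mid U=j)$. Under (d1), the map $\gamma\mapsto\pi$ is a diffeomorphism onto the set $\Pi$ of positive $J\times K$ matrices with unit row sums. Confounding is then unrestricted. Several classes may share a value of $X$, which allows for surrogates of the stratum. Condition (d2) excludes surrogates but allows any logistic model. The choice $W\equiv1$ describes a randomized trial.

\medskip
Let $V\subset\R^K$ be the linear span of the indicators of all blocks of all patterns. It contains the constants. For $A\subset\mathcal K$, let $V_A$ be the space of vectors in $V$ that vanish outside $A$. The \emph{excess} of the design is
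\begin{equation}\label{kappa}
\kappa=\max\{\,J\dim V_A-|A|\;:\;A\subset\mathcal K,\ V_A\ne\{0\}\,\}.
\end{equation}

\noindent\textsc{Remark 2.} At each time, the data provide $J\dim V_A$ quantities that involve only the $|A|$ baselines indexed by $A$. So $\kappa>0$ says that some group of strata gives more equations than unknowns. By Edmonds (1965), $\kappa\le0$ holds exactly when there are $J$ disjoint sets of strata such that restriction to each of them is injective on $V$.

\medskip
\noindent\textsc{Remark 3.} In the design of Detais and Dupuy (2008), one pattern reveals $S$. Then $V=\R^K$ and $\kappa=(J-1)K$, its largest possible value. In general the maximum over $A$ is needed. Suppose that $J=2$, $K\ge8$, and four of the strata form a $2\times2$ table. Record whether $S$ is in the table and, if so, either its row or its column. Then $J\dim V-K=8-K\le0$, but the table gives $J\dim V_A-|A|=2$.

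\section{Minimum distance estimation}\label{est}

Let $\rho_j=\exp(\beta'x_j)$, and let $P$ be the $K\times K$ orthogonal projector onto $V$. Denote by $V^J$ the space of $J\times K$ matrices whose rows lie in $V$, with the Euclidean inner product. Define
\begin{equation}\label{F}
F_{\beta,\pi}(\ell)=\big(\pi_{jk}e^{-\rho_j\ell_k}\big)_{j,k}\,P\in V^J,\qquad \ell\in\R^K.
\end{equation}
For a block $B$, the inner product of its indicator with row $j$ of $F_{\beta,\pi}(\Lambda(t))$ is
\[
H_{jB}(t)=\sum_{k\in B}\pi_{jk}e^{-\rho_j\Lambda_k(t)}=\PP(S\in B,\ T^0>t\mid U=j).
\]

Choose a basis of $V$ made of block indicators. For each block $B$ in this basis, choose a pattern $r$ that contains it. Among the subjects with $U=j$ and $R=r$, take the proportion who have $Z=B$, and multiply it by the Kaplan--Meier estimator computed from this subgroup. Call the product $\widehat H_{jB}(t)$, with value $0$ if the subgroup is empty. These numbers determine a matrix $\widehat F_n(t)\in V^J$.

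An estimator $\widehat\psi_n$ of $\psi(\theta)$ is \emph{regular at $\theta$} if $\sqrt n\{\widehat\psi_n-\psi(\theta_n)\}$ converges to the same probability law under every sequence $\theta_n=\theta+n^{-1/2}\dot\theta+o(n^{-1/2})$ in $\Theta$. Fix $L\ge p+JK$ and times $0<t_1<\dots<t_L<\tau$.

\begin{lemma}\label{obs}
Two parameter values give the same law of $\mathcal O$ if and only if they give the same curve $t\mapsto F_{\beta,\pi}(\Lambda(t))$ on $[0,\tau]$. For any finite set of times in $[0,\tau)$, the values of $\widehat F_n$ form a regular, asymptotically centred normal estimator of the values of this curve, at every $\theta$.
\end{lemma}

Let $\Xi$ be the open convex set of vectors $\xi=(\beta,\gamma,\ell^1,\dots,\ell^L)$ with $0<\ell^1_k<\dots<\ell^L_k$ for every $k$. Put
\[
\xi(\theta)=(\beta,\gamma,\Lambda(t_1),\dots,\Lambda(t_L)),\qquad
\mathcal F(\xi)=\big(F_{\beta,\pi(\gamma)}(\ell^l)\big)_{l\le L},\qquad
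\widehat z_n=\big(\widehat F_n(t_l)\big)_{l\le L}.
\]
We define $\widehat\beta_n$ as the $\beta$-component of a minimizer of $\|\widehat z_n-\mathcal F(\xi)\|$ over $\Xi$. If there is no minimizer, or if this component is not unique, we set $\widehat\beta_n=0$. The definition involves no smoothing and no preliminary estimator.

\section{Asymptotic properties and lower bounds}\label{asy}

We begin with designs of positive excess. Let $\Omega(\theta)$ be the asymptotic covariance matrix of $\widehat z_n$. Let $D(\xi)$ consist of the first $p$ rows of the Moore--Penrose inverse of the Jacobian matrix of $\mathcal F$ at $\xi$.

\begin{theorem}\label{upper}
Assume (a)--(d) and $\kappa>0$. There is a relatively closed Lebesgue null set $\mathcal E\subset\Xi$ such that the following hold whenever $\xi(\theta)\notin\mathcal E$.

(i) Every element of $\Theta$ that gives the same law of $\mathcal O$ as $\theta$ has the same $\beta$.

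(ii) The estimator $\widehat\beta_n$ is regular at $\theta$, and $\sqrt n(\widehat\beta_n-\beta)$ converges in law to $N(0,D\Omega D')$, where $D=D(\xi(\theta))$ and $\Omega=\Omega(\theta)$.

These values of $\theta$ form an open dense subset of $\Theta$.
\end{theorem}

The next two theorems show that the condition $\kappa>0$ cannot be weakened. Call $\theta=(\beta,\gamma,\lambda)$ \emph{undetermined} if there is a continuously differentiable map
\[
b\mapsto\theta_b=(b,\gamma,\lambda^b)\in\Theta,\qquad\theta_\beta=\theta,
\]
defined on an open ball around $\beta$, along which the law of $\mathcal O$ is constant. At such a point no nonzero linear function of $\beta$ is identifiable, even if $\gamma$ is known. In particular, $\beta$ has no regular estimator there.

\begin{theorem}\label{lower}
Assume (a)--(c) and (d1).

(i) If $\kappa<0$, then for every $\beta$ and every $\lambda$, the point $\theta$ is undetermined for almost every $\gamma$. The undetermined points contain an open dense subset of $\Theta$.

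(ii) If $\kappa=0$, then for almost every $\gamma$ and every $\beta$, the point $\theta$ is undetermined whenever $\max_k\Lambda_k(\tau)$ is small enough. The undetermined points contain a nonempty open subset of $\Theta$.

(iii) Let $\theta$ be undetermined. Suppose that $m$ independent complete records $(T,\Delta,X,W,S)$ are added to the sample. There is $c>0$ such that, for all $n,m\ge0$ and every estimator $\widetilde\beta$,
\[
\sup_b\ \PP_{\theta_b}\Big(\|\widetilde\beta-b\|\ge\frac{c}{\sqrt{m+1}}\Big)\ge\frac14 .
\]
\end{theorem}

Partial likelihood attains the rate $m^{-1/2}$ from the complete records alone. At an undetermined point, any number of incomplete records is therefore worth at most a constant factor.

A restriction on $\pi$ can restore identifiability. In a randomized trial, the density of $T^0$ at time $0$ in class $j$ is proportional to $\rho_j$, whatever the design. The threshold for regular estimation is nevertheless unchanged.

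\begin{theorem}\label{rand}
Assume (a)--(c), (d2) and $\kappa\le0$. There is a nonempty open subset of $\Theta$ at no point of which $\beta$ has a regular estimator.
\end{theorem}

\noindent\textsc{Remark 4.} The proof of Theorem \ref{rand} confines all information about $\beta$ to an arbitrarily short initial period. Identification with zero information is known in mixed proportional hazards models; see Hahn (1994), Klaassen and Lenstra (2000), and Ridder and Woutersen (2003).

\medskip
Under (a)--(d), the three theorems show that \emph{$\beta$ has a regular estimator at each point of a dense subset of $\Theta$ if and only if $\kappa>0$}. The next result shows that Theorem \ref{upper} cannot in general be extended to all of $\Theta$.

\begin{theorem}\label{every}
Assume (a)--(c) and (d1), and let $X$ take two values. If $V$ contains the indicator of a single stratum, one estimator of $\beta$ is regular and asymptotically normal at every $\theta\in\Theta$. Otherwise, every value of $\beta$ occurs at some undetermined point.
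\end{theorem}

Finally, we evaluate the criterion for crossed factors. Let $S=(S_1,\dots,S_d)$, where $S_i$ has $K_i\ge2$ levels and $K=\prod_iK_i$. Suppose that each pattern reveals a subset of the factors. Let $\mathcal D$ be the family of all sets of factors, including the empty set, that are contained in the subset revealed by some pattern.

\begin{corollary}\label{factor}
For crossed factors, $\kappa$ has the same sign (positive, zero or negative) as
\[
J\sum_{E\in\mathcal D}\ \prod_{i\in E}(K_i-1)-\prod_{i=1}^dK_i .
\]
In particular, let $J=2$.

(i) If the factors are binary and the patterns are all subsets of size $s$, then $\kappa>0$ if and only if $s\ge d/2$.

(ii) If $d=2$ and the two patterns reveal one factor each, then $\kappa$ has the sign of $2-(K_1-2)(K_2-2)$.
\end{corollary}

\section{Discussion}\label{disc}

For discrete covariates, the complete-case requirement can be weakened to $\kappa>0$ at the price of a nowhere dense exceptional set, and it can be weakened no further. The criterion can be checked before any data are collected. Under (d1), it depends on the covariates only through $J$, so an extra level of a surrogate counts as much as an extra level of the exposure.

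The positive result has several limitations. It concerns $\beta$ only, and we do not claim that $\widehat\beta_n$ is efficient. It is not uniform over $\Theta$, and the variance may be large near the exceptional set. Without complete cases it also rests heavily on $\beta$ being constant over time and across strata.

On the negative side, when $\kappa=0$ we have found an open set of undetermined points but have not described all of them. Continuous covariates, and unsaturated logistic models with surrogates, are not covered by our theorems.

\section*{Appendix A. Proofs of Theorems}

\subsection*{A.1 Preliminaries}

A set or map is \emph{definable} if it is given by a first-order formula in $(\R,+,\times,<,\exp)$ with real constants. The maps $(\beta,\pi,\ell)\mapsto F_{\beta,\pi}(\ell)$ and $\mathcal F$ are definable and analytic. Wilkie (1996) proved that this structure is o-minimal. We use the following consequences (van den Dries, 1998, Chapters 3, 4, 6 and 7).

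\begin{description}
\item[(O1)] A definable set has a finite partition into definable embedded $C^2$ submanifolds, called cells. The partition can be made compatible with a given definable subset, and such that a given definable map is $C^2$ on each cell. The dimension of the set is the largest dimension of a cell. For a definable subset of $\R^N$, being null, having empty interior and having dimension less than $N$ are equivalent.
\item[(O2)] If $E$ is definable and nonempty, then $\dim(\overline E\setminus E)<\dim E$. Definable maps do not increase dimension.
\item[(O3)] For a definable subset of a product, the set $E_i$ of base points whose fibre has dimension $i$ is definable. The part of the set above $E_i$ has dimension $\dim E_i+i$.
\item[(O4)] A definable surjection has a definable right inverse.
\end{description}

For $J\times K$ matrices $G$ and $y$, write $G_k$ and $y_k$ for their columns. Put
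\[
\mathcal G(y)=\{G\in V^J:\ G_k'y_k=0\text{ for all }k\},\qquad
\mathcal N=\{y\in\R^{J\times K}:\ \mathcal G(y)\ne\{0\}\}.
\]
The set $\mathcal N$ is defined by the vanishing of minors, so it is algebraic and closed. Let
\[
y(\ell)_{jk}=\rho_j\pi_{jk}e^{-\rho_j\ell_k}.
\]
For $G\in V^J$ we have $\langle G,\partial F_{\beta,\pi}/\partial\ell_k\rangle=-G_k'y(\ell)_k$. Hence
\begin{equation}\label{onto}
dF_{\beta,\pi}(\ell)\text{ maps }\R^K\text{ onto }V^J\iff y(\ell)\notin\mathcal N .
\end{equation}

Multiplying a row of $y$ by a positive constant, and dividing the same row of $G$ by it, preserves all products $G_{jk}y_{jk}$. So $\mathcal N$ is invariant under positive scaling of rows. By Fubini's theorem, a null set with this invariance meets $\Pi$ in a null subset of $\Pi$.

\begin{alemma}\label{count}
Let $V_B\ne\{0\}$. Let $\mathcal N_B$ be the set of $y$ for which some $G\in\mathcal G(y)$ has exactly $B$ as its set of nonzero columns. Then
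\[
\dim\mathcal N_B\le JK-1+J\dim V_B-|B|.
\]
Consequently $\dim\mathcal N\le JK-1+\kappa$.
\end{alemma}

\noindent\textbf{Proof.} We may take $G$ on the unit sphere of $V_B^J$, which has dimension $J\dim V_B-1$. Given $G$, the matrix $y$ satisfies $|B|$ independent linear equations. Apply (O3) to the pairs $(G,y)$, and project onto $y$. Finally, $\mathcal N$ is the union of the sets $\mathcal N_B$. \hfill$\Box$

\medskip
Let $x_{(1)},\dots,x_{(I)}$ be the distinct values of $X$. By (a), $I\ge2$. Define $i(j)$ by $x_j=x_{(i(j))}$, and put
\[
\rho_{(i)}=\exp(\beta'x_{(i)}),\qquad \zeta(\ell)_{ik}=\rho_{(i)}e^{-\rho_{(i)}\ell_k}.
\]
Call $\beta$ \emph{nonresonant} if the $\rho_{(i)}$ are linearly independent over $\mathbb Q$. Almost every $\beta$ is nonresonant, because each nontrivial rational combination of the $\rho_{(i)}$ is a nonzero analytic function of $\beta$.

\begin{alemma}\label{poly}
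Let $\beta$ be nonresonant. A polynomial that vanishes at $\zeta(\ell)$ for all $\ell$ in a nonempty open set is zero.
\end{alemma}

\noindent\textbf{Proof.} The monomial with exponents $(n_{ik})$ becomes a nonzero multiple of $\exp(-\sum_k\ell_k\sum_in_{ik}\rho_{(i)})$. Distinct monomials give distinct linear forms in the exponent. Exponentials of distinct linear forms are linearly independent on every nonempty open set. \hfill$\Box$

\subsection*{A.2 Proof of Lemma \ref{obs}}

By (c), an observation with $U=j$ and $Z=B$ has likelihood
\begin{equation}\label{lik}
\{-\partial_tH_{jB}(T)\}^{\Delta}H_{jB}(T)^{1-\Delta},
\end{equation}
up to a factor free of $\theta$. So the curve determines the law of $\mathcal O$.

Given $(U,R,Z)$, the times $T^0$ and $C$ are independent, and the probability of being at risk at $\tau$ is positive. The values $\widehat H_{jB}(t)$ are therefore Hadamard differentiable functions of finitely many empirical subdistribution functions (van der Vaart, 1998, Chapter 20). The same functions of the true subdistribution functions equal $H_{jB}(t)$. In particular, the law of $\mathcal O$ determines the curve.

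By (\ref{lik}), the sequences $\theta_n$ in the definition of regularity are differentiable in quadratic mean. Under them, the empirical process centred at $\PP_{\theta_n}$ has the same Gaussian limit as under $\theta$, and $\sqrt n(\PP_{\theta_n}-\PP_\theta)$ converges uniformly on the sets involved (van der Vaart and Wellner, 1996, Theorem 3.10.12). The delta method gives regularity and asymptotic normality. \hfill$\Box$

\subsection*{A.3 Proof of Theorem \ref{upper}}

Choose $A$ minimal under inclusion such that $\nu=J\dim V_A-|A|\ge1$. No coordinate $k\in A$ vanishes identically on $V_A$, since it could otherwise be removed from $A$. Let $P_A$ be the orthogonal projector onto $V_A$, and put $F^A_{\beta,\pi}=F_{\beta,\pi}P_A$. This map depends only on $(\ell_k)_{k\in A}$, and we regard it as a map from $\R^A$ to $V_A^J$.

For $G\in V_A^J$, $k\in A$ and $z\in\R^I$, define $g_k(G)\in\R^I$ and $f_k(z)\in V_A^J$ by
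\[
g_k(G)_i=\sum_{j:\,i(j)=i}G_{jk}\pi_{jk},\qquad \langle f_k(z),G\rangle=g_k(G)'z .
\]
Then $f_k$ is linear, and
\begin{equation}\label{tangent}
-\partial F^A_{\beta,\pi}(\ell)/\partial\ell_k=f_k(\zeta(\ell)_k).
\end{equation}
Call $\pi$ \emph{good} if there are vectors $\zeta_k\in\R^I$, $k\in A$, and a matrix $G\in V_A^J$ with three properties: the $f_k(\zeta_k)$ are linearly independent; $G$ is orthogonal to all of them; and no $g_k(G)$ has a zero entry.

\begin{alemma}\label{good}
Almost every $\pi\in\Pi$ is good. Under (d2), every $\pi\in\Pi$ is good.
\end{alemma}

\noindent\textbf{Proof.} Put $\mathcal G_A(y)=\mathcal G(y)\cap V_A^J$. It is cut out of $V_A^J$ by $|A|$ equations, so its dimension is at least $\nu$. By minimality of $A$ and Lemma \ref{count}, the sets $\mathcal N_B$ with $B\subsetneq A$ are null. So for almost every $y$, each nonzero $G\in\mathcal G_A(y)$ has $G_k\ne0$ for all $k\in A$.

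Let $\mathcal Z$ be the set of pairs $(G,y)$ with $G\in\mathcal G_A(y)$ and $G_k\ne0$ for all $k\in A$. Counting first $G$ and then $y$ gives $\dim\mathcal Z\le JK+\nu$. By (O3), the fibre of $\mathcal Z$ over almost every $y$ has dimension at most $\nu$. Hence $\dim\mathcal G_A(y)=\nu$ for almost every $y$. This means that the $|A|$ forms $G\mapsto G_k'y_k$ are independent on $V_A^J$.

Let $\mathcal Z_0\subset\mathcal Z$ be the set where one of the partial sums
\[
\sum_{j:\,i(j)=i}G_{jk}y_{jk},\qquad i\le I,\ k\in A,
\]
vanishes. If some $G_{jk}$ with $k\in A$ is zero, then $G$ lies in a finite union of proper subspaces of $V_A^J$. If none is zero, the vanishing of a partial sum is one more independent linear equation for $y$, because $I\ge2$. Thus $\dim\mathcal Z_0\le JK+\nu-1$. For almost every $y$, the fibre of $\mathcal Z_0$ has dimension less than $\nu$, and cannot fill $\mathcal G_A(y)\setminus\{0\}$.

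So for almost every $y$ the forms are independent, and some $G\in\mathcal G_A(y)$ has no vanishing partial sum. This property is invariant under positive scaling of rows. It therefore holds at $y=\pi$ for almost every $\pi\in\Pi$, and such a $\pi$ is good with $\zeta_k=(1,\dots,1)'$. Under (d2) we may take $i(j)=j$. For an arbitrary $\pi$, choose any $y$ with the property and put $\zeta_{jk}=y_{jk}/\pi_{jk}$. \hfill$\Box$

\medskip
The next lemma is the rigidity property mentioned in the Introduction. Adding a constant $c$ to all the $\ell_k$ multiplies row $j$ of $F^A_{\beta,\pi}$ by $e^{-c\rho_j}$. The image of $F^A_{\beta,\pi}$ is therefore invariant under a flow whose rates are the relative risks. We show that the flow of a different regression parameter cannot be tangent to it.

\begin{alemma}\label{rigid}
Let $\beta$ be nonresonant and $\pi$ good. For every $\beta^*\ne\beta$ and every $\pi^*\in\Pi$, the set
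\[
\{\ell\in\R^A:\ F^A_{\beta,\pi}(\ell)\in F^A_{\beta^*,\pi^*}(\R^A)\}
\]
has empty interior.
\end{alemma}

\noindent\textbf{Proof.} Write $F$ and $F^*$ for the two maps, and suppose that the set has an interior point. By (O4) and (O1), there is a $C^2$ map $\sigma$ on some ball such that $F=F^*\circ\sigma$.

Consider the exterior product $\omega(\zeta)=\bigwedge_{k\in A}f_k(\zeta_k)$. It is polynomial in $\zeta$, and it is not identically zero because $\pi$ is good. By Lemma \ref{poly}, we may shrink the ball so that $\omega(\zeta(\ell))\ne0$ on it. By (\ref{tangent}), the range of $dF(\ell)$ then has dimension $|A|$. It is contained in the range of $dF^*(\sigma(\ell))$, which has dimension at most $|A|$. The two ranges are therefore equal.

Since $-\sum_{k\in A}\partial F^*/\partial\ell_k=\diag(\rho^*)F^*$, the matrix $\diag(\rho^*)F(\ell)$ belongs to the range of $dF(\ell)$. Let $\eta$ be the $I\times I$ diagonal matrix with entries $\rho^*_{(i)}/\rho_{(i)}$. Then $\diag(\rho^*)F(\ell)=\sum_{k\in A}f_k(\eta\,\zeta(\ell)_k)$. Hence
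\[
\sum_{k\in A}\omega(\zeta)\wedge f_k(\eta\zeta_k)=0
\]
at $\zeta=\zeta(\ell)$ for all $\ell$ in the ball. By Lemma \ref{poly}, this holds for all $\zeta$. The term with index $k$ is homogeneous of degree two in $\zeta_k$, and of degree one in each other column. Different terms thus have no monomial in common, and
\begin{equation}\label{each}
\omega(\zeta)\wedge f_k(\eta\zeta_k)=0\qquad\text{for all }\zeta\text{ and all }k\in A.
\end{equation}

Now take $\zeta$ and $G$ from the definition of a good $\pi$. Fix $k\in A$ and put $g=g_k(G)$, so that $g'\zeta_k=0$. Move $\zeta_k$ slightly within the hyperplane $g^\perp$. The vectors $f_l(\zeta_l)$, $l\in A$, stay independent and orthogonal to $G$. By (\ref{each}), $f_k(\eta\zeta_k)$ lies in their span, so $g'\eta\zeta_k=0$.

This holds on a nonempty relatively open subset of $g^\perp$, so $\eta g$ is a multiple of $g$. Since $g$ has no zero entry, $\eta$ is a multiple of the identity. Thus $(\beta^*-\beta)'X$ is constant, and (a) gives $\beta^*=\beta$, a contradiction. \hfill$\Box$

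\medskip
We now prove the theorem in three steps.

\medskip
\noindent\emph{Step 1: $L$ time points identify $\beta$ almost everywhere.} Let $M=\mathcal F(\Xi)$. Let $M_1$ be the set of points of $M$ that have two preimages with different $\beta$. Both sets are definable.

By Lemma \ref{good}, for almost every $(\beta,\gamma)$, the vector $\beta$ is nonresonant and $\pi=\pi(\gamma)$ is good. Fix such a pair. For each $(\beta^*,\pi^*)$ with $\beta^*\ne\beta$, Lemma \ref{rigid} shows that
\[
\{\ell\in\R^K:\ F_{\beta,\pi}(\ell)\in F_{\beta^*,\pi^*}(\R^K)\}
\]
has dimension at most $K-1$. Consider the tuples $(\beta^*,\pi^*,\ell^1,\dots,\ell^L)$ with $\beta^*\neq\beta$ and every $\ell^l$ in this set. By (O3), they form a set of dimension at most
\[
p+J(K-1)+L(K-1)<LK.
\]
Its projection onto $(\ell^1,\dots,\ell^L)$ is null. By Fubini's theorem, $\mathcal F^{-1}(M_1)$ is null.

\medskip
\noindent\emph{Step 2: $\beta$ is locally a smooth function on $M$.} Let $d_0$ be the largest rank of $d\mathcal F$. Since $\mathcal F$ is analytic and $\Xi$ is connected, the rank equals $d_0$ outside a closed null set.

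We have $\dim M\le d_0$. Otherwise, some projection of $M$ onto $d_0+1$ coordinates would contain a ball of critical values, contrary to Sard's theorem. On the other hand, the image of any open ball in $\Xi$ has dimension at least $d_0$. So the preimage of a definable set of dimension less than $d_0$ has empty interior, and is null.

By (O4), choose a definable right inverse of $\mathcal F$, and let $\psi:M\to\R^p$ be its $\beta$-component. Partition $M$ into cells, compatibly with $M_1$, so that $\psi$ is $C^2$ on each cell. Let $M_0$ be the union of the cells of dimension less than $d_0$ and of the sets $\overline Q\setminus Q$ over all cells $Q$. By (O2), $\dim M_0<d_0$. Define $\mathcal E$ as the closure in $\Xi$ of
\[
\mathcal F^{-1}(M_0)\cup\{\xi:\operatorname{rank}d\mathcal F(\xi)<d_0\}.
\]
This is a null set, by (O1) and (O2).

Let $\xi\notin\mathcal E$ and $z=\mathcal F(\xi)$. Then $z$ lies in a cell $Q$ of dimension $d_0$, and in the closure of no other cell. So $M$ coincides with $Q$ near $z$. If $Q$ were contained in $M_1$, a neighbourhood of $\xi$ would lie in $\mathcal F^{-1}(M_1)$, contrary to Step 1. Hence $Q\cap M_1=\emptyset$, and every preimage of a point $\tilde z\in Q$ has $\beta$-component $\psi(\tilde z)$. With Lemma \ref{obs}, this proves (i).

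\medskip
\noindent\emph{Step 3: the limit law.} Take $\xi=\xi(\theta)\notin\mathcal E$. Near $z$, the set $M$ is an embedded $C^2$ submanifold. By the tubular neighbourhood theorem, each point close to $z$ has a unique nearest point in $M$. The nearest point map is $C^1$, and its derivative at $z$ is the orthogonal projector onto the tangent space. Let $\Psi$ be this map followed by $\psi$.

Whenever $\widehat z_n$ is close to $z$, a minimizer exists and $\widehat\beta_n=\Psi(\widehat z_n)$. Also, $\Psi\circ\mathcal F$ is the projection onto the $\beta$-component near $\xi$. Lemma \ref{obs} and the delta method give regularity and asymptotic normality.

Let $\dot{\mathcal F}$ be the Jacobian matrix at $\xi$. The tangent projector is $\dot{\mathcal F}\dot{\mathcal F}^+$, so
\[
d\Psi(z)=d\Psi(z)\,\dot{\mathcal F}\dot{\mathcal F}^+=(I_p\ \ 0)\,\dot{\mathcal F}^+=D(\xi).
\]
This proves (ii).

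Finally, $\theta\mapsto\xi(\theta)$ is the restriction of a continuous linear surjection to an open set. It is continuous and open, so the preimage of $\Xi\setminus\mathcal E$ is open and dense. \hfill$\Box$

\subsection*{A.4 Proof of Theorem \ref{lower}}

The following lemma lets the baselines absorb a change in $\beta$.

\begin{alemma}\label{absorb}
Let $0\le t_0<\tau$, and suppose that $y(\Lambda(t))\notin\mathcal N$ for all $t\in[t_0,\tau]$. There is a smooth map $\Phi(b,\ell)$, defined for $b$ near $\beta$ and $\ell$ near $\Lambda([t_0,\tau])$, such that
\[
F_{b,\pi}(\Phi(b,\ell))=F_{\beta,\pi}(\ell),\qquad\Phi(\beta,\ell)=\ell .
\]
If $t_0=0$, then also $\Phi(b,0)=0$.
\end{alemma}

\noindent\textbf{Proof.} Let $\Gamma(\ell)=dF_{\beta,\pi}(\ell)$, with adjoint $\Gamma(\ell)^*:V^J\to\R^K$. Consider the equation in $G\in V^J$
\[
F_{b,\pi}(\ell+\Gamma(\ell)^*G)=F_{\beta,\pi}(\ell).
\]
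At $b=\beta$ it has the solution $G=0$. The derivative in $G$ at this solution is $\Gamma(\ell)\Gamma(\ell)^*$, which is invertible on $\Lambda([t_0,\tau])$ by (\ref{onto}). The implicit function theorem and compactness give a smooth solution $G(b,\ell)$, unique in a fixed small ball around $0$.

By uniqueness, $G(\beta,\ell)=0$. If $t_0=0$, uniqueness also gives $G(b,0)=0$, because $F_{b,\pi}(0)=\pi P$ does not depend on $b$. Put $\Phi(b,\ell)=\ell+\Gamma(\ell)^*G(b,\ell)$. \hfill$\Box$

\medskip
Let $\Theta_0$ be the set of $\theta$ such that $y(\Lambda(t))\notin\mathcal N$ for all $t\in[0,\tau]$. It is open because $\mathcal N$ is closed. For $\theta\in\Theta_0$, put $\Lambda^b(t)=\Phi(b,\Lambda(t))$. Then $\Lambda^b(0)=0$, and its derivative
\[
\lambda^b(t)=\partial_\ell\Phi(b,\Lambda(t))\,\lambda(t)
\]
depends smoothly on $b$ in the uniform norm. It equals $\lambda$ at $b=\beta$, so it is positive for $b$ near $\beta$. By Lemma \ref{obs}, the law of $\mathcal O$ does not depend on $b$. Every point of $\Theta_0$ is therefore undetermined.

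\medskip
\noindent\emph{Proof of (i).} Fix $\beta$ and $\lambda$. If $\theta\notin\Theta_0$, then $\pi$ lies in the image of $\mathcal N\times[0,\tau]$ under the locally Lipschitz map
\[
(y,t)\mapsto\big(y_{jk}\,e^{\rho_j\Lambda_k(t)}/\rho_j\big)_{j,k}.
\]
By Lemma \ref{count}, $\mathcal N\times[0,\tau]$ is a finite union of manifolds of dimension at most $JK-1$. Its image is null in $\R^{J\times K}$. The image is also invariant under positive scaling of rows, so it meets $\Pi$ in a null set. Thus $\theta\in\Theta_0$ for almost every $\gamma$, and the open set $\Theta_0$ is dense.

\medskip
\noindent\emph{Proof of (ii).} By Lemma \ref{count}, $\mathcal N$ is null, so almost every $\pi$ lies outside it. For such a $\pi$ and any $\beta$, the matrix $y(0)=\diag(\rho)\pi$ is outside $\mathcal N$. So is $y(\ell)$ for all small $\ell$. Hence $\theta\in\Theta_0$ when $\max_k\Lambda_k(\tau)$ is small enough.

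\medskip
\noindent\emph{Proof of (iii).} We use Le Cam's two-point bound. Suppose that two laws of the sample have Kullback--Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under one of the two laws, any estimator then errs by at least half the distance between the parameters with probability at least $1/4$.

The $n$ incomplete records contribute nothing to the divergence between $\theta_b$ and $\theta$. For a complete record, the likelihood ratio is $1+O(\|b-\beta\|)$ uniformly in the observation. This is because $\lambda$ is bounded away from zero and $\|\lambda^b-\lambda\|_\infty=O(\|b-\beta\|)$.

The Kullback--Leibler divergence is at most the chi-squared divergence. The total is therefore at most $c_1m\|b-\beta\|^2$ for $b$ near $\beta$, with $c_1$ free of $n$ and $m$. Take $\|b-\beta\|=2c(m+1)^{-1/2}$ with $c$ small enough. \hfill$\Box$

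\subsection*{A.5 Proof of Theorem \ref{rand}}

\noindent\emph{Step 1: an open set of curves that avoid $\mathcal N$ after time $0$.} Consider the definable set
\[
\mathcal Y=\{(\beta,\gamma,u,v)\in\R^p\times\R^q\times(0,\infty)\times\R^K:\ y(uv)\in\mathcal N\}.
\]
By Lemma \ref{count}, some nonzero polynomial vanishes on $\mathcal N$. Under (d2) we have $y(\ell)_{jk}=\pi_{jk}\zeta(\ell)_{jk}$. If $\mathcal Y$ had an interior point, it would have one with $\beta$ nonresonant, and varying $v$ would contradict Lemma \ref{poly}. So $\dim\mathcal Y\le p+q+K$.

By (O2), the part of $\overline{\mathcal Y}$ where $u=0$ has dimension less than $p+q+K$. Choose $(\bar\beta,\bar\gamma,0,\bar v)\notin\overline{\mathcal Y}$ with all entries of $\bar v$ positive. Choose $\delta>0$ so that the open cube of half-width $\delta$ around this point misses $\mathcal Y$. Put $\epsilon=\delta/(2\tau)$, and consider the nonempty open subset of $\Theta$ given by
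\[
\|\beta-\bar\beta\|<\delta,\qquad\|\gamma-\bar\gamma\|<\delta,\qquad\|\lambda-\epsilon\bar v\|_\infty<\epsilon\delta .
\]
For $\theta$ in this set and $0<t\le\tau$, we can write $\Lambda(t)=uv$ with $u=\epsilon t<\delta$ and $\|v-\bar v\|_\infty<\delta$. Hence $y(\Lambda(t))\notin\mathcal N$ for all $t\in(0,\tau]$.

\medskip
\noindent\emph{Step 2: no regular estimator exists at such a $\theta$.} Let $0<h<\tau$. Choose a smooth function $\chi$ with values in $[0,1]$, equal to $0$ on $[0,h/2]$ and to $1$ on $[h,\tau]$, whose derivative is bounded by $4/h$. Apply Lemma \ref{absorb} with $t_0=h/2$, and put
\[
\Lambda^b(t)=\Lambda(t)+\chi(t)\{\Phi(b,\Lambda(t))-\Lambda(t)\}.
\]
For $b$ near $\beta$, this defines a smooth family $\theta_b=(b,\gamma,\lambda^b)$ in $\Theta$.

Let $E(b,t)=F_{b,\pi}(\Lambda^b(t))-F_{\beta,\pi}(\Lambda(t))$. It vanishes if $t\ge h$ or $b=\beta$. Differentiating the identity of Lemma \ref{absorb} in $b$ gives
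\[
\partial_bE(\beta,t)=\{1-\chi(t)\}\,\partial_bF_{b,\pi}(\Lambda(t))\big|_{b=\beta}.
\]
The last factor is continuously differentiable in $t$ and vanishes at $t=0$, so it is $O(h)$ on $[0,h]$. Hence $\partial_bE(\beta,t)$ and its derivative in $t$ are bounded by a constant free of $h$. By Taylor's formula,
\[
\|E(b,t)\|+\|\partial_tE(b,t)\|\le c_2\|b-\beta\|
\]
for all $t$, and for $b$ in a neighbourhood of $\beta$. The neighbourhood may depend on $h$, but $c_2$ does not.

Both $H_{jB}$ and $-\partial_tH_{jB}$ are bounded away from zero. By (\ref{lik}), the likelihood ratio of one observation is $1+O(\|b-\beta\|)$ when $T<h$, and it equals $1$ otherwise. The divergence between the laws of the sample is therefore at most
\[
c_3\,n\,\PP_\theta(T<h)\,\|b-\beta\|^2,
\]
with $c_3$ free of $h$.

Suppose that a regular estimator exists. Choose $a>0$ such that its limit law gives mass less than $1/4$ to $\{\|x\|\ge a\}$. Since $T>0$ almost surely, we can fix $h$ so that $4c_3a^2\PP_\theta(T<h)\le1/2$. Take $b_n=\beta+2an^{-1/2}e$, where $e$ is a unit vector. For all large $n$, the two-point bound gives an error of at least $an^{-1/2}$ with probability at least $1/4$, under $\theta$ or under $\theta_{b_n}$. This contradicts regularity. \hfill$\Box$

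\subsection*{A.6 Proof of Theorem \ref{every}}

Here $p=1$. Suppose first that $V$ contains the indicator of stratum $k$. Then entry $(j,k)$ of $F_{\beta,\pi}(\Lambda(t))$ is $a_j(t)=\pi_{jk}e^{-\rho_j\Lambda_k(t)}$. For two classes with $x_j\ne x_l$,
\[
\beta=\frac1{x_j-x_l}\log\frac{\log\{a_j(t_1)/a_j(0)\}}{\log\{a_l(t_1)/a_l(0)\}} .
\]
Substituting $\widehat F_n$ gives the required estimator, by Lemma \ref{obs} and the delta method.

Now suppose that $V$ contains no such indicator. Then no coordinate vanishes identically on $V^\perp$, so some row vector $u\in V^\perp$ has no zero entry. Its entries sum to zero, because $V$ contains the constants. Scale $u$ so that its positive and negative parts $u^+$ and $u^-$ are probability vectors. They satisfy $u^+P=u^-P$.

Consider an auxiliary saturated model with two strata $+$ and $-$, with the two values of $X$ as its classes, and with nothing recorded about the stratum. Its excess is $2\cdot1-2=0$. By Theorem \ref{lower}(ii), it has an undetermined point with any prescribed $\beta$. Let $\bar\pi$ be its matrix of stratum probabilities, and let $\lambda^b_\pm$ be the associated family of baselines.

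In the original model, take row $j$ of $\pi$ to be $\bar\pi_{i(j),+}u^++\bar\pi_{i(j),-}u^-$, so that $\pi\in\Pi$. Let $\lambda^b_k$ be $\lambda^b_+$ or $\lambda^b_-$ according to the sign of $u_k$. Row $j$ of $F_{b,\pi}(\Lambda^b(t))$ is then
\[
\Big[\bar\pi_{i(j),+}\exp\{-e^{bx_j}\Lambda^b_+(t)\}+\bar\pi_{i(j),-}\exp\{-e^{bx_j}\Lambda^b_-(t)\}\Big]\,u^+P .
\]
The bracket is an observable survival function of the auxiliary model, so it does not depend on $b$. By Lemma \ref{obs}, the point we have constructed is undetermined. \hfill$\Box$

\subsection*{A.7 Proof of Corollary \ref{factor}}

In the analysis of variance decomposition of $\R^K$, the space $V$ is the sum of the interaction spaces indexed by $\mathcal D$. Hence
\[
\dim V=\sum_{E\in\mathcal D}\prod_{i\in E}(K_i-1).
\]
Permutations of the levels of each factor preserve $V$ and act transitively on the strata. So every diagonal entry of $P$ equals $\dim V/K$.

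Let $P_A$ be the orthogonal projector onto $V_A$. Then $P-P_A$ is positive semidefinite, and the diagonal of $P_A$ vanishes outside $A$. Therefore $\dim V_A=\operatorname{tr}P_A\le|A|\dim V/K$, and
\[
J\dim V_A-|A|\le\frac{|A|}{K}\,(J\dim V-K),
\]
with equality at $A=\mathcal K$. So $\kappa$ has the sign of $J\dim V-K$.

For (i), the symmetry of the binomial coefficients shows that $2\sum_{i\le s}\binom di>2^d$ exactly when $s\ge d/2$. For (ii), $2(K_1+K_2-1)-K_1K_2=2-(K_1-2)(K_2-2)$. \hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.} 37, 3099--3132.
\item Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
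\item Cox, D. R. (1972). Regression models and life-tables. \emph{J. R. Statist. Soc. B} 34, 187--220.
\item Detais, A. and Dupuy, J.-F. (2008). Maximum likelihood estimation in a partially observed stratified regression model with censored data. arXiv:0805.0745.
\item Dupuy, J.-F. and Leconte, E. (2009). A study of regression calibration in a partially observed stratified Cox model. \emph{J. Statist. Plann. Inference} 139, 317--328.
\item Edmonds, J. (1965). Lehman's switching game and a theorem of Tutte and Nash-Williams. \emph{J. Res. Nat. Bur. Standards} 69B, 73--77.
\item Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. \emph{Rev. Econ. Stud.} 49, 403--409.
\item Hahn, J. (1994). The efficiency bound of the mixed proportional hazard model. \emph{Rev. Econ. Stud.} 61, 607--629.
\item Klaassen, C. A. J. and Lenstra, A. J. (2000). Zero information in the two-sample mixed proportional hazards model. Working paper, University of Amsterdam.
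\item Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105, 987--993.
\item Nan, B., Emond, M. J. and Wellner, J. A. (2004). Information bounds for Cox regression models with missing data. \emph{Ann. Statist.} 32, 723--753.
\item Raghunathan, T. E. and Grizzle, J. E. (1995). A split questionnaire survey design. \emph{J. Amer. Statist. Assoc.} 90, 54--63.
\item Ridder, G. and Woutersen, T. M. (2003). The singularity of the information matrix of the mixed proportional hazard model. \emph{Econometrica} 71, 1579--1589.
\item Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12, 553--583.
\item van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
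\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Whiteley, W. (1988). The union of matroids and the rigidity of frameworks. \emph{SIAM J. Discrete Math.} 1, 237--255.
\item Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9, 1051--1094.
\end{list}
\end{document}
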